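# How many evaluations does online ranking combination need? Tight bounds for smoothed environments

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online convex combination of $d+1$ ranking models when the ranking measure can be evaluated at only $M$ weight vectors in each of $T$ rounds. Frigó and Kocsis (2022) bounded the regret by $\tilde O(T^{(d+1)/(d+2)}M^{-1/(d+2)})$, with a matching lower bound for rewards that need not come from a ranking. We determine how far this can be improved for NDCG@K and MRR@K, with $d$ and $K$ fixed, in smoothed environments. In these, the rounds are independent and the position of each reward function is random with bounded density. If $M\ge3$ evaluations are chosen together, the minimax regret is, up to logarithmic factors,
$$\sqrt T+(T/M)^{\frac d{d+1}}+T^{\frac{d+1}{d+3}}M^{-\frac2{d+3}}.$$
The last term disappears when the number of items is bounded. If the evaluations of a round are chosen one after another, we prove a lower bound of order $\sqrt T+T^{(d-1)/(d+1)}M^{-2/(d+1)}$. We attain it up to logarithmic factors when $K=1$ and $M$ is at least a suitable multiple of $\ln T$.

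**Keywords** Ranking combination · Online learning · Limited evaluations · Lower bounds

## 1 Introduction

A recommender system often ranks items by a weighted sum of the scores of several models. Measures such as NDCG are piecewise constant in the weights, so the weights are naturally tuned by black-box evaluation. Each evaluation requires a pass over the items, and only a limited number can be made per user request.

Frigó and Kocsis (2022) analyzed this problem for $d+1$ base rankers, assuming that the cumulative reward is Lipschitz-like. Their algorithm ExpW evaluates about $T^{d/2}$ weight vectors per round and has regret $\tilde O(\sqrt T)$. Their algorithm LAG evaluates $M$ vectors and has regret $\tilde O(T^{(d+1)/(d+2)}M^{-1/(d+2)})$. They also proved a matching lower bound. Its construction assigns independent rewards to the cells of a fine grid, which a ranking measure with a fixed cutoff cannot do. It therefore leaves open how many evaluations ranking requires.

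We answer this question for smoothed environments. The rounds are independent but need not be identically distributed, and each reward function has an arbitrary shape and a random position. Such environments are Lipschitz-like on the grids used by ExpW and LAG.

Our main results are two lower bounds. The first uses only two items, so each reward has one flat discontinuity. The second uses many items to create a curved discontinuity. When $M\ge3$ evaluations are chosen together, as in LAG, we show that these bounds and the full-information term $\sqrt T$ determine the minimax regret up to logarithmic factors. For sequential evaluations the lower bounds change, and we match them for the cutoff $K=1$ once $M$ is logarithmic in $T$. Table 1 gives the consequences.

**Table 1** Evaluations per round for regret $\tilde O(\sqrt T)$ in smoothed environments, up to logarithmic factors. The dimension, cutoff and smoothness parameter are fixed. The last three rows are necessary and sufficient.

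| Setting | Evaluations | Six rankers |
|---|---|---|
| Guarantee of ExpW and LAG | $T^{d/2}$ | $T^{5/2}$ |
| Chosen together, any number of items | $T^{(d-1)/4}$ | $T$ |
| Chosen together, bounded number of items | $T^{(d-1)/(2d)}$ | $T^{2/5}$ |
| Sequential, $K=1$, any number of items | $\max\{1,T^{(d-3)/4}\}$ | $T^{1/2}$ |

We count evaluations only and make no claim of computational efficiency.

Section 2 reviews earlier work, and Sect. 3 defines the model. The algorithms are described in Sect. 4 and the bounds are stated in Sect. 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Related research

LAG is built on prediction with limited advice (Seldin et al. 2014). Thune and Seldin (2018) showed that a second observation lets an algorithm exploit small differences between rewards. Eldowa et al. (2026) use such differences along a tree and obtain regret of order $\sqrt T$ for two-point Lipschitz bandits with $d\le2$; see Eldowa and Gaillard (2026) for a contextual version. These improvements require nearby actions to have close rewards in every round, which fails for rankings.

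Cohen-Addad and Kanade (2017) studied piecewise constant rewards with randomly placed discontinuities. Under the weaker condition of dispersion, Balcan et al. (2018) obtained $\tilde O(\sqrt T)$ with full information and $\tilde O(T^{(d+1)/(d+2)})$ with one evaluation. Between these extremes, the bound of LAG is the best published guarantee we know for our setting. We express smoothness by a bounded density ratio, as do Haghtalab et al. (2020).

Several of our tools are classical. Our estimators are multilevel Monte Carlo estimators (Heinrich 2001) with a random level (Rhee and Glynn 2015). We use the approximation of convex sets and the packing by caps of Dudley (1974), the sampling argument of Clarkson and Shor (1989), color-coding (Alon et al. 1995), and rounding by growing simplices (Lenstra 1983). Bounding information by the number of possible answers follows the chi-square contraction method of Acharya et al. (2020).

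Related exponents arise in estimating a single set from passive or active samples (Korostelev and Tsybakov 1993; Castro and Nowak 2008). In our problem the set changes in every round, and in general no single set can be learned to the accuracy needed for their average.

## 3 Problem setup

There are $d+1$ base rankers, whose weights sum to one and are parametrized by $\theta\in\Phi=[0,1]^d$. Any injective affine parametrization will do, for example $(\theta_1/d,\dots,\theta_d/d,1-\sum_i\theta_i/d)$. The combined score of an item is then an arbitrary affine function of $\theta$.

Each round has one relevant item. Every other item precedes it on an open or closed halfspace, where we allow $\emptyset$ and $\mathbb R^d$. A *ranking reward with $n$ items* is thus a function
$$r(\theta)=g\bigl(1+\#\{j\le n-1:\theta\in H_j\}\bigr),\qquad \theta\in\mathbb R^d,$$
for arbitrary halfspaces $H_j$. The known measure $g$ is non-increasing, with $g(1)=1$, $g(2)\le2/3$, and $g(k)=0$ for $k>K$. NDCG@K and MRR@K have this form.

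In round $t$, the algorithm plays $\theta_t\in\Phi$ and observes $r_t$ at $\theta_t$ and at up to $M-1$ further points of $\Phi$. A *batch* algorithm chooses all these points before seeing any value of $r_t$. A *sequential* algorithm chooses $\theta_t$ first and may adapt each further point to the values already seen. With $R_T=\sum_{t\le T}r_t$, the regret is
$$\mathfrak R_T=\max_{\theta\in\Phi}R_T(\theta)-\sum_{t\le T}r_t(\theta_t).$$

**Property 1** (Smoothed) *An environment is $\sigma$-smoothed if $r_1,\dots,r_T$ are independent and, for each $t$, there is a random ranking reward $\bar r_t$ such that*
$$\mathrm P\bigl(r_t|_\Phi\in F\bigr)\le\sigma\,\mathrm P\bigl(\bar r_t(\cdot-\xi)|_\Phi\in F\bigr)$$
*for every event $F$. Here $\xi$ is uniform on $[-1,1]^d$ and independent of $\bar r_t$. The environment has $n$ items if every $r_t$ and $\bar r_t$ has at most $n$ items.*

For example, an adversary may choose any ranking rewards, which are then independently translated by vectors with density at most $\sigma2^{-d}$ on $[-1,1]^d$. This takes only $d$ random numbers per round, however many items there are.

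The property also covers boundedly many halfspaces with fixed unit normals and independent offsets of bounded density on $[-a,a]$, the analogue of the model of Cohen-Addad and Kanade. To see this, give $\bar r_t$ independent uniform offsets on $[-a-\sqrt d,a+\sqrt d]$. After translation, their joint density is a positive constant on $[-a,a]^{n-1}$.

Throughout, $T\ge3$, and $c$ denotes positive constants that depend only on $d$ and may change between occurrences. Let $\mathcal G_\kappa=\{i/\kappa:0\le i\le\kappa,\ i\in\mathbb Z\}^d$.

**Proposition 1** *In a $\sigma$-smoothed environment, for every $\kappa\ge1$,*
$$\mathrm E\Bigl[\max_\Phi R_T-\max_{\mathcal G_\kappa}R_T\Bigr]\le c\sigma KT/\kappa+d\ln(\kappa+1).$$
*For integer $\kappa\ge2$, this also holds with the boundary points of the grid removed.*

For $\kappa\le\sqrt T$ the right-hand side is $O(T/\kappa)$, so the guarantees of ExpW and LAG apply.

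Our upper bounds need more than this Lipschitz-like inequality. A fixed cube of side $\delta$ that is rewarded in a random $\delta$-fraction of the rounds satisfies the inequality, yet takes order $\delta^{-d-1}$ evaluations to find. Property 1 excludes it when $\delta$ is small.

## 4 Exponential weights with multilevel estimates (ExpM)

The informal idea is as follows. In a small cube of side $s$, a discontinuity is nearly flat. About $M$ random evaluations locate it to within $s/M$, and so determine most of a grid of $M^d$ points. This gain lasts until curvature becomes visible. We combine such reconstructions over different scales.

### 4.1 ExpM

An *$(\varepsilon,b)$-estimator* is a randomized procedure that evaluates a ranking reward $r$ at no more than $M-1$ points of the unit cube. For every $r$, its output $\tilde r$ must satisfy
$$|\tilde r|\le b,\qquad\int|\mathrm E\tilde r-r|\le\varepsilon,\qquad\int\mathrm E\tilde r^2\le\varepsilon b,\tag{1}$$
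with integrals over the unit cube. For environments with $n$ items, (1) is required only for rewards with at most $n$ items.

Let $I=\lceil\log_2T\rceil+1$, and let $Q$ consist of the interior points of $\mathcal G_{2^I}$. Consider the intervals $[2^{-i-1},2^{-i}]$, $1\le i<I$, and their reflections about $1/2$. Their $d$-fold products, called *roots*, cover $Q$. Assign each $q\in Q$ to one root containing it. Any translate of a root that meets the root lies in $\Phi$. Put $\Gamma=(4I-4)^d$ and $\eta=1/(\Gamma b)$.

> **Algorithm 1: ExpM**
>
> Set $w(q)=1$ for $q\in Q$. In each round $t$:
> 1. Play $\theta_t\in Q$ with probability proportional to $w$.
> 2. Draw a root $A$ uniformly. Draw $B$ uniformly among the translates of $A$ that meet $A$.
> 3. Rescale $B$ to the unit cube and apply the estimator to $r_t$, obtaining $\tilde r$ on $B$.
> 4. Set $\hat r_t(q)=\Gamma\tilde r(q)$ if $q\in B$ and $q$ is assigned to $A$. Otherwise set $\hat r_t(q)=0$.
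> 5. Multiply each $w(q)$ by $\exp(\eta\hat r_t(q))$.

### 4.2 The batch estimator

Let $m=\lfloor(M-1)/2\rfloor$. A function in the class $\mathcal H_k$ is given by $k$ halfspaces, each with a group and a color in $\{1,\dots,k\}$. At a point $x$, count for each group the distinct colors among its halfspaces that contain $x$. If the largest count is $j$, the function has value $g(1+j)$. Every ranking reward with at most $k+1$ items belongs to $\mathcal H_k$.

To *fit* a cube $W$, evaluate $r$ at $m$ independent uniform points of $W$. If all values agree, let $h_W$ be that constant. Otherwise let $h_W$ minimize
$$2\,\widehat{\mathrm{err}}(h)+4(d+4)\,k\ln(2m)/m\tag{2}$$
over $k\le m$ and $h\in\mathcal H_k$, where $\widehat{\mathrm{err}}(h)$ is the fraction of sample points with $h\ne r$. For measurability, use halfspaces with rational coefficients and break ties by a fixed enumeration.

Given a depth $L$, draw $\ell$ uniformly from $\{0,\dots,L\}$ and then a uniform dyadic cube $W$ of side $2^{-\ell}$. Fit $W$ and its parent $W'$, with $h_{W'}=0$ if $\ell=0$. Return
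$$\tilde r=(L+1)\,2^{\ell d}\,(h_W-h_{W'})\,\mathbb I_W.\tag{3}$$

### 4.3 The sequential estimator

Let $K=1$. On the unit cube, $r$ is the indicator of a convex subset $C$. Points outside the cube count as outside $C$ and are not evaluated. The parameters are $\delta\in[T^{-1/2},1]$ and an integer $m\ge1$.

1. Draw $x$ uniformly from the cube. If any of $x,x+\delta e_1,\dots,x+\delta e_d$ is outside $C$, return $0$. Otherwise let $S$ be the simplex they span.
2. Let $S^+$ consist of the points whose barycentric coordinates relative to $S$ lie in $[-5,5]$. Evaluate the points of $S^+$ whose coordinates are multiples of $1/(2d)$. If one lies in $C$ and its $i$th coordinate has absolute value at least 2, make it the $i$th vertex of $S$ and repeat this step.
3. If $\operatorname{vol}S<\delta$, return $0$. Otherwise put $L=\lceil\log_4(\operatorname{vol}S/\delta)\rceil$.
4. Draw uniform points of $S^+$ until one lies in $C$, stopping after at most $\lceil(\operatorname{vol}S^+/\operatorname{vol}S)\ln T\rceil$ draws. Let $Z$ be the number of draws.

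Now take affine coordinates in which $S$ is a fixed simplex with the origin in its interior. Let $\gamma(y)=\inf\{a>0:y/a\in C\}$ be the gauge of $C$, and let $\Sigma$ be the boundary of $[-1,1]^d$. Split the facets of $\Sigma$ into a total of $n_\ell=2d\,2^{\ell(d-1)}$ equal cubes. The cones over these cubes are the *sectors* of level $\ell$.

At a vertex of such a cube, deterministic bisection approximates $\gamma$ from above to within $4^{-L}$. Define $\gamma_\ell$ by interpolating these values multilinearly and extending homogeneously. Put $C_\ell=\{\gamma_\ell\le1\}$ and $C_{-1}=\emptyset$.

5. Draw $\ell$ uniformly from $\{0,\dots,L\}$, and draw $\min\{m,n_\ell\}$ sectors of level $\ell$ without replacement. Perform only the bisections needed for these sectors and their parents. With $\omega_\ell=\max\{1,n_\ell/m\}$, return
$$\tilde r=\frac Z{\operatorname{vol}S^+}\,(L+1)\,\omega_\ell\,(\mathbb I_{C_\ell}-\mathbb I_{C_{\ell-1}})\tag{4}$$
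on the chosen sectors and $0$ elsewhere. Volumes refer to the original coordinates.

## 5 Theoretical properties

The following reduction underlies both upper bounds.

**Proposition 2** *In a $\sigma$-smoothed environment, ExpM with an $(\varepsilon,b)$-estimator satisfies*
$$\mathrm E\mathfrak R_T\le c\bigl(\sigma\varepsilon T+b\ln^{d+1}T+\sqrt{T\ln T}+\sigma K\bigr).$$

### 5.1 Batch evaluations

Define
$$\mathcal B=\sqrt T+(T/M)^{\frac d{d+1}}+T^{\frac{d+1}{d+3}}M^{-\frac2{d+3}},\qquad\mathcal B_n=\sqrt T+(nT/M)^{\frac d{d+1}}.$$

**Theorem 1** *Let $M\ge3$. With the batch estimator and a suitable depth, ExpM satisfies*
$$\mathrm E\mathfrak R_T\le c\,\sigma K^3\ln^{d+2}(TM)\,\mathcal B$$
*in every $\sigma$-smoothed environment. If the environment is known to have $n$ items, $\mathcal B$ can be replaced by $\mathcal B_n$.*

Both rates are optimal for fixed parameters, even if the rounds are identically distributed.

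**Theorem 2** *For every $M\ge1$ and every batch algorithm, there is a stationary 2-smoothed environment with $\mathrm E\mathfrak R_T\ge c\mathcal B$. There is also one with two items and $\mathrm E\mathfrak R_T\ge c\mathcal B_2$. If $M=1$, there is one with two items and $\mathrm E\mathfrak R_T\ge cT^{(d+1)/(d+2)}$.*

Thus LAG has the optimal exponent for one evaluation, but its guarantee is polynomially suboptimal already for three. For $d\ge3$ there are three regimes. Flat discontinuities determine the regret up to $M=T^{1/(d+2)}$, and curved ones from there up to $M=T^{(d-1)/4}$. Beyond that point the regret is of order $\sqrt T$.

### 5.2 Sequential evaluations

Define $\mathcal S=\sqrt T+T^{\frac{d-1}{d+1}}M^{-\frac2{d+1}}$.

**Theorem 3** *There is a constant $c_0$, depending only on $d$, with the following property. If $K=1$ and $M\ge c_0\ln T$, then ExpM with the suitably tuned sequential estimator satisfies*
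$$\mathrm E\mathfrak R_T\le c\,\sigma\,\mathcal S\ln^{d+4}T$$
*in every $\sigma$-smoothed environment.*

**Theorem 4** *For every $K$, every $M\ge1$ and every sequential algorithm, there is a stationary 2-smoothed environment with*
$$\mathrm E\mathfrak R_T\ge c\bigl(\mathcal S+T^{\frac d{d+1}}2^{-\frac M{d+1}}\bigr).$$

For $K=1$ and three or four rankers, $\Theta(\ln T)$ sequential evaluations are therefore necessary and sufficient for regret $\tilde O(\sqrt T)$. For five or more rankers, polynomially many are necessary.

## 6 Conclusions

In smoothed environments, the value of additional evaluations is governed by the geometry of the discontinuities. We determined it up to logarithmic factors for batch algorithms with $M\ge3$ and a fixed cutoff, and for sequential algorithms with $K=1$ and $M\ge c_0\ln T$. We have not matched the lower bounds for $M=2$, or for sequential algorithms with larger cutoffs or fewer evaluations. The optimal dependence on $K$, and on a growing number of items, also remains open.

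## A Proof of regret upper bounds

### A.1 Geometric lemmas

We use a standard fact: if $C\subset[-1,2]^d$ is convex and $0<s\le2d$, then
$$\operatorname{vol}\{x:\operatorname{dist}(x,\partial C)\le s\}\le cs.\tag{5}$$
It follows by integrating the surface areas of the inner and outer parallel bodies, which are convex subsets of a fixed ball.

**Lemma 1** *Let $r$ be a ranking reward and $0<s\le1$. The union of all boxes in $[-1,2]^d$ with sides at most $s$ on which $r$ is not constant has volume at most $cKs$.*

*Proof* Keep each halfspace of $r$ independently with probability $p=1/(K+1)$. Let $C$ be the convex set of points of $[-1,2]^d$ that lie in no kept halfspace.

Suppose $r(y)>r(y')$ for two points of a box. Fewer than $K$ halfspaces contain $y$, and some halfspace contains $y'$ but not $y$. So $y\in C$ and $y'\notin C$ with probability at least $p(1-p)^K\ge p/e$. In that case every point of the box is within $\sqrt d\,s$ of $\partial C$. Apply Fubini's theorem and (5). ∎

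The next lemma is Dudley's construction, with the locality that we need made explicit.

**Lemma 2** *Let $C\subset[0,1]^d$ be closed, convex and nonempty, and let $0<\rho\le1$. There are at most $c\rho^{1-d}$ halfspaces disjoint from $C$, each with an anchor in $C$, with the following property. Every $y$ with $\operatorname{dist}(y,C)>2\rho^2$ lies in one whose anchor is within $\rho$ of the point of $C$ nearest to $y$.*

*Proof* Consider pairs $(x,u)$ where $u$ is a unit outer normal of $C$ at $x$. The sums $x+u$ lie on the boundary of the unit parallel body of $C$. Take a maximal family $(x_i,u_i)$ whose sums are $\rho$-separated. By (5), it has at most $c\rho^{1-d}$ members. Use the halfspaces $\{y:u_i\cdot(y-x_i)>0\}$ with anchors $x_i$.

Write $y=x+\tau u$, where $x$ is the nearest point and $\tau>2\rho^2$. Some $i$ satisfies $\|x+u-x_i-u_i\|\le\rho$. Since $(x-x_i)\cdot(u-u_i)\ge0$, both $\|x-x_i\|$ and $\|u-u_i\|$ are at most $\rho$. Since $u\cdot(x-x_i)\ge0$,
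$$u_i\cdot(y-x_i)\ge\tau\,u_i\cdot u+(u_i-u)\cdot(x-x_i)\ge\tau/2-\rho^2>0.\qquad∎$$

### A.2 Proof of Proposition 1

Cover $\Phi$ by at most $(\kappa+1)^d$ boxes with sides at most $1/\kappa$, each containing a grid point. For integer $\kappa\ge2$, use the closed grid cells, each of which has an interior grid point as a corner.

Let $X_W$ count the rounds in which $r_t$ is not constant on the box $W$. The discretization error is at most $\max_WX_W$. By Lemma 1 and Property 1, each round is counted with probability at most $p=c\sigma K/\kappa$. Independence gives
$$\mathrm E\max_WX_W\le\ln\sum_W\mathrm Ee^{X_W}\le d\ln(\kappa+1)+(e-1)Tp.\qquad∎$$

### A.3 Proof of Proposition 2

Fix $q\in Q$, and let $A_0$ be its root translated to have its lower corner at the origin. With probability $1/\Gamma$, this root is drawn and $q\in B$. Given this event, $B=q-y+A_0$ with $y$ uniform on $A_0$.

For a fixed ranking reward $\bar r$, run the estimator on the box $x+A_0$, and let $\beta(x,y)$ be its absolute bias at $x+y$. Rescaling preserves ranking rewards, so (1) gives $\mathrm E_y\beta(x,y)\le\varepsilon$ for every $x$.

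For the reward $\bar r(\cdot-\xi)$, the absolute bias of $\hat r_t(q)$ is at most $\mathrm E_y\beta(q-y-\xi,y)$. Given $y$, the point $q-y-\xi$ has density $2^{-d}$ on a subset of $[-1,2]^d$. Hence
$$\mathrm E_{\xi,y}\,\beta(q-y-\xi,y)\le2^{-d}\int_{[-1,2]^d}\mathrm E_y\beta(x,y)\,dx\le(3/2)^d\varepsilon.$$
The same argument applies to the second moment. Both quantities are non-negative functions of the restriction of the reward to $\Phi$, so Property 1 gives
$$|\mathrm E\hat r_t(q)-\mathrm Er_t(q)|\le c\sigma\varepsilon,\qquad\mathrm E\hat r_t(q)^2\le c\sigma\Gamma\varepsilon b.\tag{6}$$

Let $p_t$ be the distribution from which $\theta_t$ is drawn. Since $\eta|\hat r_t|\le1$, the usual potential argument with $e^x\le1+x+x^2$ (Cesa-Bianchi and Lugosi 2006) yields
$$\sum_t\bigl(\hat r_t(q)-\langle p_t,\hat r_t\rangle\bigr)\le\frac{\ln|Q|}\eta+\eta\sum_t\langle p_t,\hat r_t^2\rangle.$$
The pair $(r_t,\hat r_t)$ is independent of $p_t$. Taking expectations and using (6),
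$$\max_{q\in Q}\mathrm ER_T(q)-\mathrm E\sum_tr_t(\theta_t)\le\Gamma b\ln|Q|+c\sigma\varepsilon T.$$
By Hoeffding's maximal inequality, $\mathrm E\max_QR_T\le\max_Q\mathrm ER_T+\sqrt{T\ln|Q|/2}$. Proposition 1 with $\kappa=2^I$ completes the proof. ∎

### A.4 Proof of Theorem 1

For a cube $W$, let $\mathrm{err}(h)$ be the fraction of its volume on which $h\ne r$.

**Lemma 3** *For every $k\ge1$ and $h\in\mathcal H_k$,*
$$\mathrm E\,\mathrm{err}(h_W)\le2\,\mathrm{err}(h)+ck\ln(2m)/m.$$

*Proof* The claim is trivial if $m=1$ or $k>m$. By approximation in measure, we may assume that $h$ has rational coefficients.

Halfspaces cut at most $2j^d$ subsets from $j$ points (Cover 1965). For $k\le m$, the class $\mathcal H_k$ therefore has at most $(2(2m)^dk^2)^k\le(2m)^{k(d+2)}$ restrictions to $2m$ points.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). If a class has at most $D$ restrictions to any $2m$ points, then with probability at least $1-\zeta$ all its members satisfy
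$$\mathrm{err}-\widehat{\mathrm{err}}\le2\sqrt{\mathrm{err}\cdot\ln(4D/\zeta)/m}.$$
This implies $\mathrm{err}\le2\,\widehat{\mathrm{err}}+4\ln(4D/\zeta)/m$.

Take $\zeta=m^{-2}$ and a union bound over $k\le m$. With probability at least $1-1/m$, expression (2) bounds the error of every candidate. The expected error of its minimizer is thus at most $2\,\mathrm{err}(h)+4(d+4)k\ln(2m)/m+1/m$.

Finally, if the values of $r$ occupy fractions $p_i$ of $W$, the rule for unanimous samples adds at most $\sum_ip_i^m(1-p_i)\le1/m$. ∎

Let $e_\ell=\sum_W\operatorname{vol}(W)\,\mathrm E\,\mathrm{err}(h_W)$, where the sum is over the dyadic cubes of side $s=2^{-\ell}$.

**Lemma 4** *For every ranking reward,*
$$e_\ell\le cK^3\ln^2(2m/s)\Bigl[\frac sm+\Bigl(\frac{s^d}m\Bigr)^{\frac2{d+1}}\Bigr].$$
*If there are at most $n$ items, then also $e_\ell\le cKn\ln(2m)\,s/m$.*

*Proof* Cubes on which $r$ is constant contribute nothing. By Lemma 1, at most $cKs^{1-d}$ cubes remain; call them *active*. The second claim follows from Lemma 3 with $h=r$.

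For the first claim, put $\rho=\min\{s,(s^d/m)^{1/(d+1)}\}$, so that $\rho\ge s/m$. Take $a=1+\lceil2\log_2(1/\rho)\rceil$ independent uniform colorings of the halfspaces of $r$, each with $K^2$ colors.

Suppose a point lies in $j$ halfspaces. In any coloring these have at most $j$ colors, and with probability at least $1/2$ they have at least $\min\{j,K\}$. Treating each coloring as a group, we obtain a function of the form in Sect. 4.2 that equals $r$ at this point with probability at least $1-\rho^2$. Fix colorings for which it equals $r$ outside a set of volume $\rho^2$.

For each of the $J=aK^2$ pairs of a coloring and a color, let $C$ be the closure of the set of points of the unit cube that lie in no halfspace of that color. On an active cube $W$, replace these halfspaces as follows, keeping their group and color.

- If $W\cap C=\emptyset$, use the single halfspace $\mathbb R^d$.
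- Otherwise, use the halfspaces of Lemma 2 whose anchors are within $2\sqrt d\,s$ of $W$.

In the second case, each $y\in W$ is within $\sqrt d\,s$ of $C$. By Lemma 2, the replacement changes whether $y$ sees this color only if $\operatorname{dist}(y,\partial C)\le2\rho^2$.

After relabeling, we have a function in some $\mathcal H_{k_W}$, $k_W\ge1$, for each active cube. By (5), these functions differ from $r$ on a total volume of at most $cJ\rho^2$. Each anchor is used by at most $c$ cubes, so
$$\sum_Wk_W\le cJ\bigl(Ks^{1-d}+\rho^{1-d}\bigr).$$
Lemma 3 now gives
$$e_\ell\le cJ\rho^2+cJ\ln(2m)\bigl(Ks+s^d\rho^{1-d}\bigr)/m.$$
Substitute $\rho$ and use $J\le cK^2\ln(2m/s)$. ∎

We may assume $\mathcal B\le T$, since otherwise the theorem is trivial. Take $L=\lceil d^{-1}\log_2\mathcal B\rceil$. The estimator (3) is bounded by $b=(L+1)2^{Ld}\le c\mathcal B\ln T$. Its expectation telescopes over the levels, so
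$$\int|\mathrm E\tilde r-r|\le e_L,\qquad\int\mathrm E\tilde r^2\le(L+1)\Bigl[1+\sum_{\ell=1}^L2^{\ell d}(e_\ell+e_{\ell-1})\Bigr].$$

Let $\psi(s)$ be the bracket in Lemma 4. The function $s^{-d}\psi(s)$ is non-increasing. Hence (1) holds with
$$\varepsilon=2^{-Ld}+cK^3\ln^3(TM)\,\psi(2^{-L}).$$
Since $m\ge M/4$, the three terms in the definition of $\mathcal B$ give, respectively,
$$2^{-Ld}\le\frac{\mathcal B}T,\qquad\frac{\mathcal B^{-1/d}}m\le\frac{c\mathcal B}T,\qquad(\mathcal Bm)^{-\frac2{d+1}}\le\frac{c\mathcal B}T.$$
Thus $\varepsilon\le cK^3\ln^3(TM)\,\mathcal B/T$, and Proposition 2 proves the bound. For $n$ items, repeat the argument with $\mathcal B_n$ and $\psi(s)=ns/m$. ∎

### A.5 Proof of Theorem 3

Assume $\mathcal S\le T$. Put $\delta=\mathcal S/T$, $m=\lfloor M/(c_0\ln T)\rfloor$ and $v=\operatorname{vol}C$. The case $v=0$ is trivial.

*Number of evaluations.* Each replacement in step 2 at least doubles $\operatorname{vol}S$, which starts at $\delta^d/d!$. Steps 1–4 therefore use at most $c\ln T$ evaluations, as does each chosen sector. For large $c_0$ the total is at most $M-1$.

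*Rounding.* When step 2 stops, $C\subset S^+$. Otherwise $C$ contains a point $y$ whose largest absolute barycentric coordinate is 5. It then contains $(y+S)/2\subset S^+$, all of whose points have a coordinate of absolute value at least 2. This simplex contains an evaluated point: round $d$ of the halved coordinates of $y$ up to multiples of $1/(2d)$, and let the last coordinate complete the sum to one. So step 2 would have continued. It follows that $\operatorname{vol}S\le v\le\operatorname{vol}S^+\le c\operatorname{vol}S$.

*Approximation.* In the normalized coordinates, $\gamma$ is convex and $c$-Lipschitz, and $\gamma_\ell\ge\gamma\ge1/c$ on $\Sigma$. Linear interpolation of a convex function of one variable, with mesh $s$, has integrated error at most $s^2$ times the total increase of the slope. Interpolating in one coordinate preserves convexity and the Lipschitz bound in each of the others. Hence $\int_\Sigma(\gamma_\ell-\gamma)\le c4^{-\ell}$.

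In these coordinates, $C\triangle C_\ell$ has volume $d^{-1}\int_\Sigma(\gamma^{-d}-\gamma_\ell^{-d})$. In the original coordinates, therefore,
$$\operatorname{vol}(C\triangle C_\ell)\le cv4^{-\ell}.\tag{7}$$

*Bias.* Conditioning on the starting point,
$$\mathrm E\tilde r-\mathbb I_C=\frac1v\int_C\bigl(v\,\mathrm E[\tilde r\mid x]-\mathbb I_C\bigr)\,dx.$$
There are three cases.

- The points $x\in C$ rejected in step 1 have volume at most $d\delta$, and for them the integrand has $L_1$ norm $v$.
- If step 3 returns $0$, the norm is $v\le c\delta$.
- Otherwise, $Z$ is a truncated geometric variable with $\mathrm EZ/\operatorname{vol}S^+=(1-\zeta)/v$, where $0\le\zeta\le1/T$. Then $v\,\mathrm E[\tilde r\mid x]=(1-\zeta)\mathbb I_{C_L}$, and the norm is at most $c\delta$ by (7).

The integrated bias is thus at most $c\delta$.

*Range.* If step 5 is reached, then $\delta\le v\le1$. By monotonicity of each term in $v$,
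$$\frac{\omega_L}v\le c\Bigl(\frac1v+\frac{v^{(d-3)/2}}{m\,\delta^{(d-1)/2}}\Bigr)\le c\Bigl(\frac1\delta+\frac1{m\,\delta^{(d-1)/2}}\Bigr)\le c\,\mathcal S\ln T.$$
So (4) is bounded by $b=c\,\mathcal S\ln^3T$.

*Second moment.* The sequence $\omega_\ell4^{-\ell}$ is a maximum of two geometric sequences, so it is largest at $\ell=0$ or $\ell=L$. Its terms are therefore at most $c(1+\delta\omega_L/v)\le c\,\delta\mathcal S\ln T$, where we used $\delta\mathcal S\ge1$. For a starting point that reaches step 5, (7) gives
$$\int\mathrm E[\tilde r^2\mid x]\le\frac{c\ln^3T}v\sum_{\ell\le L}\omega_\ell4^{-\ell}\le\frac{c\,\delta\mathcal S\ln^5T}v.$$
Such starting points have probability at most $v$. Thus (1) holds with $\varepsilon=c\delta\ln^2T$, and Proposition 2 applies. ∎

## B Proof of lower bounds

A sum of three terms is at most three times the largest. It therefore suffices to prove each term of Theorems 2 and 4 separately.

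In the two main constructions, rewards are drawn independently from a law $P_z$ indexed by $z\in\Phi$, and $P_\circ$ is a reference law. Let $\mathbb P_z$ and $\mathbb P_\circ$ be the resulting laws of the algorithm's internal randomness and observations.

**Lemma 5** *Suppose the mean reward under $P_z$ is largest at $z$, and is smaller by at least $\Delta$ whenever $\|\theta-z\|_\infty>1/8$. If $\int_\Phi\mathrm{TV}(\mathbb P_\circ,\mathbb P_z)\,dz\le1/4$, then $\mathrm E\mathfrak R_T\ge\Delta T/2$ under some $P_z$.*

*Proof* For each $t$, we have $\int_\Phi\mathbb P_\circ(\|\theta_t-z\|_\infty\le1/8)\,dz\le1/4$. With $\mathbb P_z$ in place of $\mathbb P_\circ$, the integral is at most $1/2$. Compare the algorithm with the fixed point $z$ and average over $z$. ∎

### B.1 Flat discontinuities

*Construction.* Let $\chi(y)=1$ if the fractional part of $y$ is below $1/2$, and $\chi(y)=0$ otherwise. Put $\alpha=1/(8d)$. Under $P_\circ$, draw $w$ uniformly from $[-\alpha,\alpha]^d$ and $U$ independently and uniformly from $[0,1)$. Set
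$$r(\theta)=g(2)+(1-g(2))\,\chi(w\cdot\theta+U).$$
On $[-1,2]^d$, the argument of $\chi$ varies by at most $3/8$. So on that cube $r$ has at most one discontinuity hyperplane and agrees with a ranking reward with two items. Translation by $\xi$ only shifts $U$ modulo one. Hence $P_\circ$ is 1-smoothed.

For an integer $J\ge11d$, let $\mathcal J$ consist of the $J$ odd integers between $2J$ and $4J$. Give $P_z$ the density
$$1+\frac1{2J}\sum_{j\in\mathcal J}\sin\bigl(2\pi j(w\cdot z+U)\bigr)$$
relative to $P_\circ$. This density lies in $[1/2,3/2]$, so $P_z$ is 2-smoothed.

*Mean reward.* The Fourier series of $\chi$ is $\frac12+\frac2\pi\sum_{j\text{ odd}}j^{-1}\sin(2\pi jy)$. Writing $\operatorname{sinc}x=(\sin x)/x$, we get
$$\mathrm E_z\,\chi(w\cdot\theta+U)=\frac12+\frac1{2\pi J}\sum_{j\in\mathcal J}\frac1j\prod_{i=1}^d\operatorname{sinc}\bigl(2\pi\alpha j(\theta_i-z_i)\bigr).$$
The second term is largest at $\theta=z$, where it is at least $1/(8\pi J)$. If $\|\theta-z\|_\infty>1/8$, each product has absolute value at most $16d/(\pi J)\le1/2$. We may therefore take $\Delta=1/(48\pi J)$.

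*Information in one event.* For an event $F$ determined by $(w,U)$, put
$$a_j(w)=\int_0^1\mathbb I_F(w,u)\,e^{2\pi\mathrm iju}\,du,\qquad f_j(z)=\mathrm E_w\bigl[a_j(w)\,e^{2\pi\mathrm ij\,w\cdot z}\bigr].$$
Then $P_z(F)-P_\circ(F)=\frac1{2J}\operatorname{Im}\sum_{j\in\mathcal J}f_j(z)$. Plancherel's identity gives $\int_{\mathbb R^d}|f_j|^2=(2\alpha j)^{-d}\,\mathrm E|a_j|^2$. By the Cauchy–Schwarz inequality, followed by Bessel's inequality in $u$,
$$\int_\Phi\bigl(P_z(F)-P_\circ(F)\bigr)^2dz\le\frac{(2d)^d}{4J^{d+1}}\sum_{j\in\mathcal J}\mathrm E|a_j|^2\le\frac{(2d)^d}{4J^{d+1}}\,P_\circ(F).\tag{8}$$

*Information in the game.* Fix the internal randomness and the past. The answers of one round partition the values of $(w,U)$ into at most $\Pi$ events. For a sequential algorithm, $\Pi=2^M$. For a batch algorithm, $\Pi=2M^d$, because the answers describe how a halfspace cuts $M$ fixed points.

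The Kullback–Leibler divergence of the answers under $P_\circ$ from those under $P_z$ is at most
$$\sum_F\frac{(P_z(F)-P_\circ(F))^2}{P_z(F)}\le2\sum_F\frac{(P_z(F)-P_\circ(F))^2}{P_\circ(F)},$$
where null events are omitted. Under $\mathbb P_\circ$, the law of the past does not depend on $z$. The chain rule and (8) thus give
$$\int_\Phi\mathrm{KL}(\mathbb P_\circ\|\mathbb P_z)\,dz\le\frac{T\,\Pi\,(2d)^d}{2J^{d+1}}.\tag{9}$$
For $J=\lceil11d\,(T\Pi)^{1/(d+1)}\rceil$, this is at most $1/8$. By Pinsker's and Jensen's inequalities, Lemma 5 applies, and the regret is at least $cT(T\Pi)^{-1/(d+1)}$. This is $c(T/M)^{d/(d+1)}$ for batch algorithms and $cT^{d/(d+1)}2^{-M/(d+1)}$ for sequential ones.

*One evaluation.* If $M=1$, both events have $P_\circ(F)=1/2$ and $|a_j|=1/(\pi j)$. Then $\sum_{j\in\mathcal J}\mathrm E|a_j|^2\le P_\circ(F)/J$, so (9) improves by a factor $J$. Taking $J=\lceil11d\,T^{1/(d+2)}\rceil$ gives regret at least $cT^{(d+1)/(d+2)}$.

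### B.2 Curved discontinuities

*Construction.* Let $\delta\le1/256$. In the ball of radius $1/2$ about the origin, a cap of depth $\delta$ has volume of order $\delta^{(d+1)/2}$ and lies within $\sqrt\delta$ of its apex. A maximal $3\sqrt\delta$-separated set of apexes gives order $\delta^{-(d-1)/2}$ disjoint caps.

Choose a polytope $C$ in the ball that contains at least half the volume of each cap. Let $D_i$ be the part of the $i$th cap that lies in $C$. Then
$$v:=\max_i\operatorname{vol}D_i\le c\,\delta^{(d+1)/2},\qquad p:=2^{-d}\sum_i\operatorname{vol}D_i\asymp\delta.$$

Under $P_\circ$, cut off each $D_i$ independently with probability $1/2$. Translate the resulting polytope by a vector $X$ that is uniform on $[-1/2,3/2]^d$, and let $r$ be its indicator. This is a ranking reward: take $K$ copies of the outer halfspace of each facet. The law $P_\circ$ is 1-smoothed.

Under $P_z$, do the same, except that $D_i$ is never cut off when $z-X\in D_i$. The density relative to $P_\circ$ is at most 2.

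*Mean reward.* For each $\theta\in\Phi$, the point $\theta-X$ has density $2^{-d}$ throughout the ball. So the mean reward under $P_\circ$ is constant on $\Phi$. Under $P_z$, it increases by half the probability that $\theta-X$ and $z-X$ lie in the same $D_i$. This increase is largest at $z$, where it equals $p/2$, and it vanishes if $\|\theta-z\|_\infty>1/8\ge2\sqrt\delta$. We take $\Delta=p/2$.

*Information.* Couple the two games by using the same random choices. They agree unless, in some round of the reference game, an evaluated point $x$ has $x-X$ and $z-X$ in the same $D_i$. For a given evaluation, the set of such $z$ has volume at most $v$. It is empty unless $x-X\in\bigcup_iD_i$.

For a sequential algorithm, this gives
$$\int_\Phi\mathrm{TV}(\mathbb P_\circ,\mathbb P_z)\,dz\le TMv\le cTM\delta^{(d+1)/2}.$$
For a batch algorithm, $x$ is independent of $X$, so $x-X\in\bigcup_iD_i$ with probability $p$. The integral is then at most $TMpv\le cTM\delta^{(d+3)/2}$.

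Take $\delta$ to be a sufficiently small multiple of $(TM)^{-2/(d+1)}$ in the sequential case, and of $(TM)^{-2/(d+3)}$ in the batch case. Lemma 5 gives regret at least $cT\delta$. These are the last terms of $\mathcal S$ and $\mathcal B$.

### B.3 The full-information term

Use two items and a threshold $X$ that is uniform on $[-1/2,3/2]$. The relevant item is ranked first when $Y(\theta_1-X)>0$, where $Y$ is an independent sign with mean $+\beta$ or $-\beta$, and $\beta=1/(4\sqrt T)$. Comparison with a fair sign shows that both environments are 2-smoothed.

The mean reward is a constant plus $\pm(1-g(2))\beta\theta_1/2$. Playing a first coordinate on the wrong side of $1/2$ costs at least $\beta/12$. Even if all reward functions are revealed, the two games have divergence at most $3T\beta^2$, and so total variation distance below $1/3$. Averaged over the two environments, the algorithm is on the wrong side with probability at least $1/3$ in every round. Its regret in one of them is at least $\sqrt T/144$.

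This completes the proofs of Theorems 2 and 4. ∎
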